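\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newcommand{\F}{\mathscr{F}}
\newcommand{\EF}{E_{\mathscr{F}}}
\newcommand{\osum}{\mathop{{\sum}'}}

\begin{document}

\title{Autocorrelograms for point-process time series\\ with a growing number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article derives significance bounds for autocorrelograms of log-Gaussian Cox time series when the number of bins $d$ grows with the series length $n$. The null distribution of Gervini (2025) requires a fixed $d$ and an independent series. We require a zero autocovariance only at the lag being tested, and allow dependence, including long memory, at the other lags. We find the limiting level of Gervini's bound, which is the nominal one if and only if $d=o(n^{1/3})$. We then introduce debiased statistics that are asymptotically independent and standard normal up to $d=o(n)$, with no estimation of long-run variances. The conditions on $d$ are sharp in order. The local power of the resulting test is derived, and the test is shown to attain the minimax detection rate over a range of H\"older classes.

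\emph{Key Words:} Cox process; long memory; minimax testing; $U$-statistic

\emph{MSC classification: 62M10, 62G10}
\end{abstract}

\section{Introduction}

Records of events, such as crimes or bicycle rentals, are often arranged as one point pattern per day. The result is a time series of point processes, and the first question about it is which lags carry dependence. Gervini (2025) proposed to answer this with an autocorrelogram computed from counts in $d$ bins. His main result, Theorem 3 of that paper, gives its limiting distribution when $d$ is fixed and the series is independent. Both restrictions matter. A fixed partition misses dependence that averages out within bins. And to identify a moving-average or seasonal model one must decide that some autocovariances vanish while others do not, which is not the hypothesis of independence.

The related literature does not remove these restrictions. Gervini and Kopischke (2026) estimate trend and seasonality for this model in spaces of fixed dimension. Albert et al.\ (2015) test independence of two point processes from independent replications. Tests of serial dependence for functional or non-Euclidean series (Mestre et al., 2021; Li et al., 2026) are calibrated under serial independence. So are the Frobenius-norm tests for high-dimensional series of Li et al.\ (2019) and Chang et al.\ (2026), which are the closest to our setting. These two papers also assume bounded fourth moments, whereas a standardized bin count has a fourth moment of order $d$. Optimal rates for testing independence are known for random samples (Berrett et al., 2021; Kim et al., 2022), but those results do not cover latent time series.

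In this paper we remove both restrictions. When $d$ grows, Poisson noise dominates the fluctuations of the latent process, and dependence at the other lags disappears from the null distribution. The effect is akin to ``whitening by windowing'' in kernel smoothing (Hart, 1996). We begin with the model and the existing result (Section \ref{sec:back}), then determine how many bins the existing bound tolerates (Section \ref{sec:many}), and finally present a statistic that tolerates many more and attains the optimal detection rate (Section \ref{sec:deb}). All proofs are in the Supplementary Material that follows the references.

\section{Background on point-process time series\label{sec:back}}

We observe point processes $X_1,\ldots,X_n$ on a bounded region $R$ of Lebesgue measure $|R|>0$. Each has a latent intensity $\Lambda_t=\exp(G_t)$, where $\{G_t(s)\}$ is a measurable Gaussian process, stationary in $t$ (see M\o ller and Waagepetersen, 2004, ch.~5). Write
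\[
\mu(s)=EG_t(s),\qquad \gamma_k(s,s')=\cov\{G_t(s),G_{t+k}(s')\},\qquad \nu(s)=E\Lambda_t(s).
\]
Divide $R$ into bins $R_1,\ldots,R_d$ of equal measure. The counts $Y_{tj}=\#(X_t\cap R_j)$ form a vector $\mathbf Y_t$ whose mean $\boldsymbol\nu$ has elements $\nu_j=\int_{R_j}\nu$. The binned counterpart of $\gamma_k$ is the matrix $\boldsymbol\Gamma_k$ with elements $\Gamma_{k,jl}=\log(1+\kappa_{k,jl})$, where
\[
\kappa_{k,jl}=\frac1{\nu_j\nu_l}\iint_{R_j\times R_l}\nu(s)\nu(s')\,[\exp\{\gamma_k(s,s')\}-1]\,ds\,ds'.
\]
For $k\ge0$ let
\[
N_j=\sum_{t=1}^nY_{tj},\qquad W_{k,jl}=\sum_{t=1}^{n-k}Y_{tj}Y_{t+k,l}-N_j1\{k=0,\ j=l\},\qquad n_k=\frac{n^2}{n-|k|}.
\]
In this notation the estimators of Gervini (2025) are
\[
\hat\Gamma_{k,jl}=\log\frac{n_kW_{k,jl}}{N_jN_l},\qquad \hat\rho_k=\frac{\|\hat{\boldsymbol\Gamma}_k\|_F}{\tr\hat{\boldsymbol\Gamma}_0}.
\]

His Theorem 3 says that if $d$ is fixed and $\gamma_h\equiv0$ for every $h\ne0$, then $n\hat\rho_k^2$ converges in distribution to $\mathbf Z^T\mathbf B\boldsymbol\Omega\mathbf B^T\mathbf Z/(\tr\boldsymbol\Gamma_0)^2$ for $k\ge1$, with $\mathbf Z\sim N(\mathbf0,\mathbf I_{d^2})$. If $\mathbf D=\diag(\boldsymbol\nu)$, $\boldsymbol\Omega_{11}=\var(\mathbf Y_t)$ and $\mathbf A=\boldsymbol\nu\otimes\mathbf I_d+\mathbf I_d\otimes\boldsymbol\nu$, his matrices can be written as
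\[
\mathbf B=(\mathbf D\otimes\mathbf D)^{-1}[-\mathbf A,\ \mathbf I_{d^2}],\qquad
\boldsymbol\Omega=\begin{bmatrix}\boldsymbol\Omega_{11}&\boldsymbol\Omega_{11}\mathbf A^T\\ \mathbf A\boldsymbol\Omega_{11}&\boldsymbol\Omega_{11}\otimes\boldsymbol\Omega_{11}+\mathbf A\boldsymbol\Omega_{11}\mathbf A^T\end{bmatrix}.
\]
Multiplying out gives $\mathbf B\boldsymbol\Omega\mathbf B^T=\boldsymbol\Sigma\otimes\boldsymbol\Sigma$, where $\boldsymbol\Sigma=\mathbf D^{-1}\boldsymbol\Omega_{11}\mathbf D^{-1}$.

His upper confidence bound substitutes the sample mean and covariance of the $\mathbf Y_t$s for $\boldsymbol\nu$ and $\boldsymbol\Omega_{11}$. Let $\hat{\boldsymbol\Sigma}$ be the resulting estimator and, for $\alpha\in(0,1)$, let $\hat u_\alpha$ be the $1-\alpha$ quantile of $\mathbf Z^T(\hat{\boldsymbol\Sigma}\otimes\hat{\boldsymbol\Sigma})\mathbf Z$ given the data. The trace appears in both $\hat\rho_k$ and the bound, so lag $k$ is declared significant on the event
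\[
\mathscr E_k=\{n\|\hat{\boldsymbol\Gamma}_k\|_F^2>\hat u_\alpha\}.
\]
We include in $\mathscr E_k$ the samples for which some $W_{k,jl}$ is zero, since the statistic is then not finite.

\section{Binned autocorrelations with many bins\label{sec:many}}

From here on the partition and the law of the process may depend on $n$, while $R$ and the lags under study are fixed. We measure the memory of the series by
\[
\ell_n=1+\sum_{h=1}^{n-1}\|\gamma_h\|_\infty^2
\]
and use the following assumptions:

\begin{description}
\item[A1] Given the log-Gaussian intensities of Section \ref{sec:back}, the $X_t$s are independent Poisson processes with intensities $\Lambda_t$.
\item[A2] $\|\mu\|_\infty\le M$ and $\|\gamma_0\|_\infty\le M$ for a constant $M>0$.
\item[A3] $\ell_n=o(d)$.
\end{description}

Assumptions A1 and A2 are those of Gervini (2025) without his condition $\|\gamma_h\|_\infty\to0$. For independent series, and for any fixed moving-average, autoregressive or seasonal model in that paper, $\ell_n$ is bounded and A3 says only that $d\to\infty$.

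Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and
\[
\sigma_n=\frac{\sqrt2}{n}\sum_{j=1}^d\nu_j^{-2}.
\]
Under A2 we have $\sigma_n\asymp d^3/n$.

\begin{theorem}\label{thm:level}
Assume A1--A3, and let $\mathscr L$ be a finite set of positive lags such that $\gamma_k\equiv0$ for $k\in\mathscr L$. Then the events $\mathscr E_k$, $k\in\mathscr L$, are asymptotically independent, and
\begin{equation}\label{eq:level}
P(\mathscr E_k)=1-\Phi\left(z_\alpha-\tfrac78\sigma_n\right)+o(1).
\end{equation}
In particular, $P(\mathscr E_k)\to\alpha$ if and only if $d=o(n^{1/3})$, and $P(\mathscr E_k)\to1$ if and only if $d/n^{1/3}\to\infty$.
\end{theorem}

Thus a bound derived under independence is valid for the much weaker hypothesis $\gamma_k\equiv0$ whenever $\ell_n\ll d\ll n^{1/3}$. This is false for fixed $d$. For instance, take $d=1$, a latent $\mathrm{MA}(1)$ series and $k\ge3$. By the formula of Bartlett (1946), the asymptotic variance of $\hat\Gamma_k$ is $1+2r^2$ times the one used by the bound, where $r$ is the lag-one autocorrelation of the counts.

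The breakdown at $n^{1/3}$ is caused by the logarithm. It adds a bias of $7\sigma_n^2/8$ to $\|\hat{\boldsymbol\Gamma}_k\|_F^2$, whose fluctuations have size $\sigma_n$. Thresholds of a similar nature occur for likelihood ratio tests (He et al., 2021).

\section{Debiased autocorrelograms\label{sec:deb}}

\subsection{Significance testing}

Since $\boldsymbol\Gamma_k$ vanishes exactly when all $\kappa_{k,jl}$s do, we can dispense with the logarithm and estimate $\kappa_{k,jl}^2$. For $k\ge1$ and $j\ne l$, the count $W_{k,jl}$ is the number of pairs formed by a point in $R_j$ and a point in $R_l$ observed $k$ days later. The number of ordered choices of two such pairs with no point in common is
\[
W^{(2)}_{k,jl}=W_{k,jl}^2-\sum_{t=1}^{n-k}Y_{tj}Y_{t+k,l}(Y_{tj}+Y_{t+k,l}-1).
\]
Let $J=\{j:N_j\ge2\}$ and $(N)_2=N(N-1)$, and let $\osum$ denote summation over ordered pairs $j\ne l$ in $J$. Define
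\[
Q_{k,jl}=\frac{n_k^2W^{(2)}_{k,jl}}{(N_j)_2(N_l)_2}-\frac{2n_kW_{k,jl}}{N_jN_l}+1,\qquad
\hat\sigma_n=\sqrt2\,n\sum_{j\in J}\frac1{(N_j)_2},\qquad
T_k=\frac1{\hat\sigma_n}\osum Q_{k,jl},
\]
with $T_k=0$ if $J$ is empty. The debiased autocorrelogram is the plot of $T_k$ against $k$.

Removing overlapping terms from a squared norm is a familiar device (Chen and Qin, 2010; Berrett et al., 2021; Chang et al., 2026). Here the units are individual points rather than days. This makes $Q_{k,jl}$ a $U$-statistic in independent variables once the intensities and the bin totals are given, whatever the serial dependence. The noncentrality parameter in the next theorem is
\[
\Delta_k=\sigma_n^{-1}\sum_{j\ne l}\kappa_{k,jl}^2,
\]
which is zero if $\gamma_k\equiv0$.

\begin{theorem}\label{thm:clt}
Assume A1--A3 and $d=o(n)$.
\begin{enumerate}
\item If $\mathscr L$ is a finite set of positive lags and $\|\gamma_k\|_2^2=O(d/n)$ for $k\in\mathscr L$, then
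\[
(T_k-\Delta_k)_{k\in\mathscr L}\overset{D}{\longrightarrow}N(\mathbf0,\mathbf I).
\]
\item Part 1 becomes false, even for $\mathscr L=\{1\}$, $\gamma_1\equiv0$ and $d\to\infty$, if either $\ell_n=o(d)$ is weakened to $\ell_n=O(d)$ or $d=o(n)$ is weakened to $d=O(n)$.
\end{enumerate}
\end{theorem}

The significance bound for $T_k$ is therefore the constant $z_\alpha$. The same bound applies to $|\mathscr L|^{-1/2}\sum_{k\in\mathscr L}T_k$, which can be used to test the order of a moving average.

If $\|\gamma_h\|_\infty=O(h^{-a})$ with $0<a<1/2$, any $d$ with $n^{1-2a}\ll d\ll n$ is allowed. More generally, $\|\gamma_h\|_\infty\to0$ implies $\ell_n=o(n)$. So the range $\ell_n\ll d\ll n$ is nonempty for every model admitted by Gervini (2025), however slowly its autocovariances decay. The upper end of the range corresponds to the point where sparse chi-square statistics stop being asymptotically normal (Rempa\l a and Weso\l owski, 2016).

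\subsection{Number of bins and optimal detection}

Let $R=[0,1]^q$, so that $q=1$ for temporal and $q=2$ for spatial processes. Fix $k\ge1$ and $\beta>0$. Let $\mathscr H$ be the H\"older ball of functions on $R\times R$ whose partial derivatives of orders $0,\ldots,\lceil\beta\rceil-1$ are bounded by $M$, those of the highest order being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $M$.

Among the models that satisfy A1, A2 and $\sum_{h\ge1}\|\gamma_h\|_\infty^2\le M$, let $\mathscr M_0$ consist of those with $\gamma_k\equiv0$, and $\mathscr M_1(\epsilon)$ of those with $\gamma_k\in\mathscr H$ and $\|\gamma_k\|_2\ge\epsilon$. No smoothness is required of $\mu$ or of the other autocovariances.

\begin{theorem}\label{thm:minimax}
Let $r_n=n^{-\beta/(2\beta+q)}$.
\begin{enumerate}
\item Compute $T_k$ from $d=\lceil n^{1/(2\beta+q)}\rceil^q$ congruent cubes. Then $P(T_k>z_\alpha)\to\alpha$ uniformly on $\mathscr M_0$. If $\epsilon_n/r_n\to\infty$, then $P(T_k>z_\alpha)\to1$ uniformly on $\mathscr M_1(\epsilon_n)$.
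\item Let $\beta\ge q/2$ and $\epsilon_n/r_n\to0$. Every sequence of tests based on $X_1,\ldots,X_n$ with asymptotic level at most $\alpha$ on $\mathscr M_0$ satisfies
\[
\limsup_{n\to\infty}\ \inf_{\mathscr M_1(\epsilon_n)}P(\text{rejection})\le\alpha.
\]
\end{enumerate}
\end{theorem}

The exponent is the one for testing independence of two $q$-dimensional variables from a random sample (Kim et al., 2022). The lower bound uses only the null model of independent unit-rate Poisson processes, so not knowing $\mu$ or the dependence at other lags costs nothing in rate.

For Lipschitz autocovariances the rate is $n^{-1/3}$ in the temporal case, attained with $d\asymp n^{1/3}$, and $n^{-1/4}$ in the spatial case, attained with $d\asymp n^{1/2}$. By Theorem \ref{thm:level}, the bound for $\hat\rho_k$ has the wrong level at both choices of $d$.

\section{Discussion}

We have shown that, with a growing number of bins, each lag of a point-process autocorrelogram can be tested without modelling the others. The original bound does this for $\ell_n\ll d\ll n^{1/3}$, and the debiased statistic for $\ell_n\ll d\ll n$.

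Several questions remain. First, the results are asymptotic and we have not studied them by simulation. They rely on the expected daily count per bin being small, so series with many events per day will need many bins. Second, the choice of $d$ in Theorem \ref{thm:minimax} depends on $\beta$, and an adaptive version would be useful. Finally, we have not proved a lower bound for $\beta<q/2$.

\section{References}

\begin{description}
\item Albert, M., Bouret, Y., Fromont, M., and Reynaud-Bouret, P. (2015). Bootstrap and permutation tests of independence for point processes. \emph{Annals of Statistics} \textbf{43} 2537--2564.
\item Arias-Castro, E., Pelletier, B., and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. \emph{Journal of Nonparametric Statistics} \textbf{30} 448--471.
\item Bartlett, M.S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. \emph{Supplement to the Journal of the Royal Statistical Society} \textbf{8} 27--41.
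\item Berrett, T.B., Kontoyiannis, I., and Samworth, R.J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Annals of Statistics} \textbf{49} 2457--2490.
\item Chang, J., He, J., Li, W., and Lin, C. (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.
\item Chen, S.X., and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Annals of Statistics} \textbf{38} 808--835.
\item de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} \textbf{75} 261--277.
\item Gervini, D. (2025). Autocorrelation functions for point-process time series. \emph{Journal of Time Series Analysis}, doi:10.1111/jtsa.70018. arXiv:2504.08070.
\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality estimation for point-process time series. arXiv:2605.21884.
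\item Hart, J.D. (1996). Some automated methods of smoothing time-dependent data. \emph{Journal of Nonparametric Statistics} \textbf{6} 115--142.
\item He, Y., Meng, B., Zeng, Z., and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika} \textbf{108} 741--748.
\item Ingster, Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. \emph{Theory of Probability and Its Applications} \textbf{31} 333--337.
\item Kim, I., Balakrishnan, S., and Wasserman, L. (2022). Minimax optimality of permutation tests. \emph{Annals of Statistics} \textbf{50} 225--251.
\item Li, M., Xu, Y., and Zhou, Z. (2026). Testing for serial independence via auto Hilbert--Schmidt independence criterion. arXiv:2605.22025.
\item Li, Z., Lam, C., Yao, J., and Yao, Q. (2019). On testing for high-dimensional white noise. \emph{Annals of Statistics} \textbf{47} 3382--3412.
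\item Mestre, G., Portela, J., Rice, G., Mu\~noz San Roque, A., and Alonso, E. (2021). Functional time series model identification and diagnosis by means of auto- and partial autocorrelation analysis. \emph{Computational Statistics and Data Analysis} \textbf{155} 107108.
\item M\o ller, J., and Waagepetersen, R.P. (2004). \emph{Statistical Inference and Simulation for Spatial Point Processes}. Chapman and Hall/CRC, Boca Raton.
\item Ramdas, A., Isenberg, D., Singh, A., and Wasserman, L. (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.
\item Rempa\l a, G.A., and Weso\l owski, J. (2016). Double asymptotics for the chi-square statistic. \emph{Statistics and Probability Letters} \textbf{119} 317--325.
\end{description}

\appendix
\section{Supplementary Material}

Assumptions A1 and A2 hold throughout, and $C$ denotes constants that do not depend on $n$, the partition or the model. We write $\sigma=\sigma_n$ and
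\[
m=n/d^2,\qquad\text{so that}\qquad \sigma\asymp d/m.
\]

We write $\zeta=O_*(a_n)$ if every absolute moment of $\zeta/a_n$ is bounded, and $\zeta=o_*(a_n)$ if every such moment tends to zero, in both cases uniformly over the time and bin indices of $\zeta$. By the inequalities of Minkowski and H\"older, these symbols can be summed over indices and multiplied like ordinary orders. A variable that is $O_*(1)$ and tends to zero in probability, uniformly in its indices, is $o_*(1)$. The maximum of $d^2$ variables that are $O_*(a_n)$ is $O_P(d^\epsilon a_n)$ for every $\epsilon>0$.

\subsection{The latent process}

Let $\lambda_{tj}=\int_{R_j}\Lambda_t$, $\xi_{tj}=\lambda_{tj}/\nu_j-1$ and $\bar\xi_j=n^{-1}\sum_t\xi_{tj}$. Put
\[
p_{tj}=\frac{\lambda_{tj}}{\sum_{u=1}^n\lambda_{uj}}=\frac{1+\xi_{tj}}{n(1+\bar\xi_j)},\qquad
\theta_{k,jl}=n_k\sum_tp_{tj}p_{t+k,l}-1\quad(k\in\mathbb Z),
\]
where $p_{tj}=0$ for $t\notin\{1,\ldots,n\}$. All positive and negative moments of $\Lambda_t(s)$ are bounded under A2. By Jensen's inequality, $(1+\xi_{tj})^{\pm1}$ and $(1+\bar\xi_j)^{\pm1}$ are $O_*(1)$. Hence so are $np_{tj}$ and $\theta_{k,jl}$.

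\begin{lemma}\label{lem:latent}
Let $\eta=(\ell_n/n)^{1/2}$. Then:
\begin{enumerate}
\item $\bar\xi_j=O_*(\eta^{1/2})$;
\item $E\sum_{j,l}(\theta_{k,jl}-\kappa_{k,jl})^2\le Cd^2(\eta^2+\eta\|\gamma_k\|_2^2)$ for $k\ge1$;
\item if $\eta\to0$, then for $k\ge0$ and $r,r'\in\{1,2\}$,
\[
n^{r+r'-1}\sum_tp_{tj}^rp_{t+k,l}^{r'}=E\{(1+\xi_{1j})^r(1+\xi_{1+k,l})^{r'}\}+o_*(1).
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} By the Cauchy--Schwarz inequality, $\|\gamma_h\|_\infty\le M$ and $n^{-1}\sum_{|h|<n}\|\gamma_h\|_\infty\le C\eta$. Also $\eta\le C$.

The variable $\xi_{tj}$ is the average of $\xi_t(s)=\Lambda_t(s)/\nu(s)-1$ under the density $\nu(s)/\nu_j\le Cd$ on $R_j$. Given finitely many pairs $(t_a,s_a)$, let $u_{ab}=\exp\{\gamma_{t_b-t_a}(s_a,s_b)\}-1$, so that $|u_{ab}|\le C|\gamma_{t_b-t_a}(s_a,s_b)|$. Gaussianity gives $E\prod_a\{1+\xi_{t_a}(s_a)\}=\prod_{a<b}(1+u_{ab})$. By inclusion and exclusion,
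\begin{equation}\label{eq:mayer}
E\prod_a\xi_{t_a}(s_a)=\sum_H\prod_{ab\in H}u_{ab},
\end{equation}
where $H$ runs over the simple graphs on the indices $a$ that have no isolated vertex.

1. Apply (\ref{eq:mayer}) to $E\bar\xi_j^{2r}$. Each $H$ contains a forest with $r$ edges. Bound the other edges by a constant and average over the times, one leaf at a time. This gives $E\bar\xi_j^{2r}\le C_r\eta^r$.

2. Let $\tilde\kappa=(n-k)^{-1}\sum_{t\le n-k}\xi_{tj}\xi_{t+k,l}$, whose mean is $\kappa=\kappa_{k,jl}$. Let $\bar\gamma_{jl}^2=d^2\iint_{R_j\times R_l}\gamma_k^2$, so that $|\kappa|\le C\bar\gamma_{jl}$.

Apply (\ref{eq:mayer}) with vertices $1,2,3,4$ at times $t,t+k,t',t'+k$. The covariance of the $t$-th and $t'$-th terms of $\tilde\kappa$ comes from the graphs with an edge between $\{1,2\}$ and $\{3,4\}$. Each such edge is bounded by $C\sum_{h\in\{0,\pm k\}}\|\gamma_{t'-t+h}\|_\infty$. A graph with only one such edge must contain both $12$ and $34$, which contribute at most $C\bar\gamma_{jl}^2$ after integration. Averaging over $t$ and $t'$ gives $\var\tilde\kappa\le C(\eta^2+\eta\bar\gamma_{jl}^2)$.

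Next,
\[
\theta_{k,jl}=\frac{\tilde\kappa-\bar\xi_j\bar\xi_l+O_*(1/n)}{(1+\bar\xi_j)(1+\bar\xi_l)}.
\]
On the event $|\bar\xi_j|,|\bar\xi_l|\le1/2$ we therefore have
\[
|\theta_{k,jl}-\kappa|\le C\{|\tilde\kappa-\kappa|+|\kappa|(|\bar\xi_j|+|\bar\xi_l|)+|\bar\xi_j\bar\xi_l|\}+O_*(1/n).
\]
The right side has second moment at most $C(\eta^2+\eta\bar\gamma_{jl}^2)$. The complementary event has probability $O(\eta^4)$ by part 1. As $\theta_{k,jl}=O_*(1)$, it contributes $O(\eta^2)$ to the second moment. Now sum over $j$ and $l$.

3. The covariance of two products of $\Lambda$s equals the product of their means times $\exp(x)-1$, where $x$ is the sum of the cross covariances of the $G$s. Hence the time average of $(1+\xi_{tj})^r(1+\xi_{t+k,l})^{r'}$ has variance $O(\eta)$. The claim follows from this and part 1. \hfill$\square$

\subsection{Conditioning on the bin totals}

In this subsection $d\le n$. Let $\F$ be generated by the $\Lambda_t$s and $N_1,\ldots,N_d$, and write $\EF$ and $\var_\F$ for conditional moments. Given $\F$, the vectors $(Y_{tj})_{t\le n}$ are independent multinomials. We may thus regard the data as independent labels $\tau_i$, one for each point $i$, where each of the $N_j$ points of bin $j$ receives label $t$ with probability $p_{tj}$. Statistics that involve a bin outside $J$ are set to zero.

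A Poisson variable $N$ with mean $\lambda$ satisfies $E(1+N)^{-r}\le r!\,\lambda^{-r}$. Hence
\[
N_j=O_*(n/d),\qquad (1+N_j)^{-1}=O_*(d/n),\qquad P(j\notin J)\le Cd/n.
\]
Given the intensities, $N_j/(n\nu_j)$ has mean $1+\bar\xi_j$ and variance $O_*(d/n)$. So if $d=o(n)$ and $\ell_n=o(n)$, then
\begin{equation}\label{eq:totals}
1\{j\in J\}\frac{n\nu_j}{N_j-i}=1+o_*(1)\quad(i=0,1),\qquad \frac{\hat\sigma_n}{\sigma}\overset{P}{\longrightarrow}1.
\end{equation}

For a lag $k\in\mathbb Z$ and bins $j,l$, define the centered kernel and its Hoeffding components,
\begin{gather*}
g(t,u)=n_k1\{u-t=k\}-1-\theta=a(t)+b(u)+\psi(t,u),\\
a(t)=n_kp_{t+k,l}-1-\theta,\qquad b(u)=n_kp_{u-k,j}-1-\theta.
\end{gather*}
Here and below we drop the subscripts $k,jl$ when they are clear. The first argument is a label from bin $j$ and the second a label from bin $l$. Given $\F$, the functions $g,a,b$ have mean zero, and $\psi$ has mean zero when either argument is fixed. Interchanging the two bins amounts to replacing $k$ by $-k$.

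Both $g$ and $\psi$ have the form $n_k1\{u-t=k\}+O_*(1)$, and $n_k=n+O(1)$. It follows that
\begin{equation}\label{eq:edge}
\EF g_kg_{k'}=n(1+\theta_k)1\{k=k'\}+O_*(1),\qquad \EF g^3=n^2(1+\theta)+O_*(n),
\end{equation}
and the first formula also holds for $\EF\psi_k\psi_{k'}$.

Consider a product $\Pi$ of a fixed number of factors $g(\tau_i,\tau_{i'})$ or $\psi(\tau_i,\tau_{i'})$, with $i\ne i'$ and possibly different lags. We represent it by a multigraph with one vertex for each point involved and one edge for each factor. Let $e$, $v$ and $c$ be the numbers of edges, vertices and components. Note that $v\ge2c$.

\begin{lemma}\label{lem:graph}
We have $\EF|\Pi|=O_*(n^{e-v+c})$. The same bound holds for the conditional covariance of $\Pi_1$ and $\Pi_2$ if $\Pi=\Pi_1\Pi_2$. Suppose each factor is given an $\F$-measurable weight $O_*(d^2/n^2)$, and we sum over all choices of points, in prescribed bins, that produce a given multigraph. Then in either case the total is
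\begin{equation}\label{eq:graph}
O_*(m^{-e}n^cd^{-v})=O_*(m^{c-e}d^{2c-v}).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} Split each factor into its indicator part and its $O_*(1)$ part, and expand. Suppose the indicator is chosen on $e'$ edges, which together with all $v$ vertices form $c'$ components. At most $n^{c'}$ labellings satisfy the indicators, and each has probability $O_*(n^{-v})$. The term is therefore $O_*(n^{e'-v+c'})$. Adding an edge removes at most one component, so $e'+c'\le e+c$.

The exponent $e-v+c$ is the dimension of the cycle space. Edge-disjoint subgraphs have linearly independent cycle spaces, so the bound also applies to $\EF|\Pi_1|\,\EF|\Pi_2|$. Finally, the points can be chosen in $O_*((n/d)^v)$ ways, which gives (\ref{eq:graph}). \hfill$\square$

\medskip
Let $y=(N_jN_l)^{-1}\sum g(\tau_i,\tau_{i'})$, where the sum is over $i$ in bin $j$ and $i'\ne i$ in bin $l$. For $j\ne l$ we have $y=\bar a+\bar b+\bar\psi$, where the bars denote the corresponding averages, and
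\begin{equation}\label{eq:parts}
\EF\bar a^2=\frac{\EF a^2}{N_j}=O_*\Big(\frac dn\Big),\quad
\EF\bar b^2=\frac{\EF b^2}{N_l}=O_*\Big(\frac dn\Big),\quad
\EF\bar\psi^2=\frac{\EF\psi^2}{N_jN_l}=O_*\Big(\frac1m\Big).
\end{equation}
For $j\ne l$, let $\langle f_1,f_2\rangle$ be the average of $f_1(\tau_{i_1},\tau_{i_1'})f_2(\tau_{i_2},\tau_{i_2'})$ over $i_1\ne i_2$ in bin $j$ and $i_1'\ne i_2'$ in bin $l$. The definition of $Q$ says that
\begin{equation}\label{eq:Q}
Q=\langle g+\theta,g+\theta\rangle=\theta^2+2\theta y+\langle g,g\rangle.
\end{equation}
Put $V=\langle\psi,\psi\rangle$, $Z_k=\sigma^{-1}\osum V_{k,jl}$ and $\Theta_k=\osum\theta_{k,jl}^2$.

\begin{lemma}\label{lem:main}
Suppose $d\to\infty$, $d=o(n)$ and $\ell_n=o(n)$.
\begin{enumerate}
\item For $k\ge1$ we have $Z_k=O_P(1)$, $\EF\langle g,g\rangle^2=O_*(m^{-2})$,
\[
\osum\theta y=o_P(\Theta_k+\sigma)\qquad\text{and}\qquad\osum\langle g,g\rangle=\sigma Z_k+o_P(\sigma).
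\]
Consequently
\begin{equation}\label{eq:T}
T_k=\{1+o_P(1)\}\,\Theta_k/\sigma+Z_k+o_P(1).
\end{equation}
\item If $\Theta_k=o_P(d^2)$ for each $k$ in a finite set $\mathscr L$ of positive lags, the conditional law of $(Z_k)_{k\in\mathscr L}$ given $\F$ tends to $N(\mathbf0,\mathbf I)$ in probability.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} 1. Call a statistic of bins $j,l$ \emph{degenerate} if it has conditional mean zero when the labels of either bin are fixed. Degenerate statistics of different unordered pairs of bins are orthogonal given $\F$.

The statistic $\bar\psi$ is degenerate, while $\bar a$ and $\bar b$ each depend on the labels of one bin. By the Cauchy--Schwarz inequality within each bin and (\ref{eq:parts}),
\[
\EF\Big(\osum\theta y\Big)^2\le C\Theta_k\max_{j,l}\big(d\,\EF\bar a^2+d\,\EF\bar b^2+\EF\bar\psi^2\big)=\Theta_k\,O_P(d^{1/2}/m).
\]
This is $\Theta_k\sigma\,O_P(d^{-1/2})$, which proves the claim about $\osum\theta y$.

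Next,
\[
\langle g,g\rangle=V+2\langle a+b,\psi\rangle+\langle a+b,a+b\rangle.
\]
The last term is $\langle a,a\rangle+2\bar a\bar b+\langle b,b\rangle$. It is centered, with conditional second moment $O_*(d^2/n^2)$. Statistics of disjoint pairs of bins are conditionally independent, so the sum of these terms has conditional variance $O_*(d^5/n^2)=O_*(\sigma^2/d)$.

Each of $\langle a,\psi\rangle$ and $\langle b,\psi\rangle$ is an average over triples of points in which terms with different sets of points are orthogonal. Each is degenerate and has conditional second moment $O_*(n\,(d/n)^3)$. Their sums also have conditional variance $O_*(d^5/n^2)$.

In $\EF V_{k,jl}V_{k',jl}$ only terms using the same four points survive. Two of the four ways of matching these points give two double edges, and the other two give a cycle of length four. By (\ref{eq:edge}) and Lemma \ref{lem:graph}, for $k,k'\in\mathbb Z$,
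\begin{equation}\label{eq:VV}
\EF V_{k,jl}V_{k',jl}=\frac{2n^2(1+\theta_{k,jl})^21\{k=k'\}+O_*(n)}{(N_j)_2(N_l)_2}=O_*(m^{-2}).
\end{equation}
Since $V$ is degenerate, $Z_k=O_P(1)$. The claims about $\langle g,g\rangle$ follow, and (\ref{eq:T}) follows from (\ref{eq:Q}) and (\ref{eq:totals}).

2. We use Proposition 3.2 of de Jong (1987), with the bins as the independent units. It states the following. Let $H_{jl}=H_{lj}$ be degenerate functions of pairs of independent variables, and let $s^2$ be the variance of $\sum_{j<l}H_{jl}$. If the sums over distinct indices of
\[
EH_{jl}^4,\qquad EH_{jl}^2H_{jl'}^2\qquad\text{and}\qquad EH_{jl}H_{lj'}H_{j'l'}H_{l'j}
\]
are each $o(s^4)$, then $s^{-1}\sum_{j<l}H_{jl}\to N(0,1)$ in distribution. We verify these conditions given $\F$, in probability. This suffices, by passing to almost surely convergent subsequences.

Take $H_{jl}=\sum_{k\in\mathscr L}w_k(V_{k,jl}+V_{-k,jl})$ with $\sum w_k^2=1$, so that $\sum_{j<l}H_{jl}=\sigma\sum w_kZ_k$. By the Cauchy--Schwarz inequality, replacing $(1+\theta)^2$ by $1$ in (\ref{eq:VV}) changes the sum over bins by at most $\Theta_k^{1/2}O_*(d/m^2)=o_P(\sigma^2)$. Hence $s^2=\hat\sigma_n^2+o_P(\sigma^2)=\sigma^2\{1+o_P(1)\}$.

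The fourth moments are sums over multigraphs with $e=8$, each contributing $O_*(m^{-8}n^cd^{-v})$ by Lemma \ref{lem:graph}. A term vanishes if some vertex has degree one, so $c\le4$. Each bin involved contains at least two vertices. Recall that $\sigma^4\asymp d^4m^{-4}$.

\begin{itemize}
\item For $H_{jl}^4$ we have $v\ge\max(4,2c)$, so $n^cd^{-v}\le m^2+m^4$. The sum over bins, divided by $\sigma^4$, is $O_*(d^2/n^2+d^{-2})$.
\item For $H_{jl}^2H_{jl'}^2$ every component meets bin $j$, so $v\ge c+4$ and $n^cd^{-v}\le(n/d)^4d^{-4}=m^4$. The sum, divided by $\sigma^4$, is $O_*(1/d)$.
\item For the cycle of four bins, the two edges of a factor $V$ have no common vertex. So every vertex has exactly one edge to each neighboring bin. Then $v=8$ and every component meets all four bins, whence $c\le2$ and $n^cd^{-v}\le m^4/n^2$. The sum, divided by $\sigma^4$, is $O_*(n^{-2})$.
\end{itemize}
All three ratios tend to zero, and the Cram\'er--Wold device completes the proof. \hfill$\square$

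\subsection{Proof of Theorem \ref{thm:level}}

By passing to subsequences we may assume either that $m$ is bounded, or that $m\to\infty$ and $\sigma$ has a limit in $[0,\infty]$. Fix $k\in\mathscr L$.

Suppose first that $m$ is bounded, allowing $d>n$. For $j\le d'=\lfloor d/2\rfloor$ let $w_j=\sum_{t\le n-k}\lambda_{t,2j-1}\lambda_{t+k,2j}$. Then $Ew_j\le Cm$, so the average $\bar w$ is $O_P(1)$. Given the intensities, the counts $W_{k,2j-1,2j}$ are independent. Conditioning further on the counts in bin $2j-1$ and using Jensen's inequality,
\[
P(W_{k,2j-1,2j}=0\mid\Lambda)\ge E\Big\{\exp\Big(-\sum_{t\le n-k}Y_{t,2j-1}\lambda_{t+k,2j}\Big)\Bigm|\Lambda\Big\}\ge\exp(-w_j).
\]
The conditional probability that none of these counts is zero is therefore at most $\exp\{-d'\exp(-\bar w)\}$, which tends to zero in probability. Thus $P(\mathscr E_k)\to1$. This agrees with (\ref{eq:level}), because $\sigma\asymp d/m\to\infty$.

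From now on $m\to\infty$. Lemma \ref{lem:main} applies, and $J$ contains all bins with probability at least $1-C/m$. Since $\gamma_k\equiv0$, the processes $\Lambda_t$ and $\Lambda_{t+k}$ are independent. Lemma \ref{lem:latent} and A3 give
\begin{gather}
\sum_{j,l}\theta_{k,jl}^2=o_P(\sigma),\qquad \theta_{k,jl}=o_*(1),\qquad \theta_{0,jj}=\kappa_{0,jj}+o_*(1),\label{eq:null}\\
\EF a_{k,jl}^2=\kappa_{0,ll}+o_*(1),\qquad \EF b_{k,jl}^2=\kappa_{0,jj}+o_*(1).\label{eq:ab}
\end{gather}

For the lags $k$ and $0$ define
\[
x_{jl}=\frac{n_kW_{k,jl}}{N_jN_l}-1=\theta_{jl}+y_{jl}-1\{j=l\}\frac{1+\theta_{jj}}{N_j}.
\]
In the expansion of $\EF y^r$, a term vanishes if some component is a single edge. So $c\le r/2$, and (\ref{eq:graph}) for even $r$ gives
\begin{equation}\label{eq:y}
y_{jl}=O_*(m^{-1/2}),
\end{equation}
including for $j=l$ and for lag $0$. Let $S_0=\sum_j\kappa_{0,jj}=O(d)$ and $S_1=\sum_{j\in J}N_j^{-1}=O_*(1/m)$. We will see that both the statistic and the bound are centered near
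\[
B_n=nS_1^2+2S_0S_1.
\]

\emph{Step 1: the bound.} Take the sample covariance with divisor $n$. Then
\[
\hat{\boldsymbol\Sigma}=\diag(n/N_j)+(x_{0,jl})_{j,l},
\]
where $x_{0,jl}=O_*(1)$ and $x_{0,jj}=\kappa_{0,jj}+o_*(1)$. The second matrix has Frobenius norm $O_P(d)$. By (\ref{eq:totals}),
\[
\tr\hat{\boldsymbol\Sigma}=nS_1+S_0+o_P(d),\qquad \sqrt2\,\|\hat{\boldsymbol\Sigma}\|_F^2=n\sigma\{1+o_P(1)\},
\]
and the largest eigenvalue of $\hat{\boldsymbol\Sigma}$ is $O_P(d^{5/4})$.

Given the data, $\mathbf Z^T(\hat{\boldsymbol\Sigma}\otimes\hat{\boldsymbol\Sigma})\mathbf Z$ is a weighted sum of independent $\chi_1^2$ variables with mean $(\tr\hat{\boldsymbol\Sigma})^2$. Its standard deviation $\sqrt2\|\hat{\boldsymbol\Sigma}\|_F^2$ is of order $d^3$, and its largest weight is $O_P(d^{5/2})$. Lyapunov's theorem gives
\begin{equation}\label{eq:bound}
\hat u_\alpha/n=B_n+z_\alpha\sigma+o_P(\sigma).
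\end{equation}
Using the divisor $n-1$ changes this by $O_P(d^4/n^2)=o_P(\sigma)$.

\emph{Step 2: squares.} We now work at lag $k$. For $j\ne l$ write
\[
y^2=(1-N_j^{-1})(1-N_l^{-1})\langle g,g\rangle+D,
\]
where $D$ collects the products of two factors with a point in common. By Lemma \ref{lem:main}, the first terms sum to $\sigma Z_k+o_P(\sigma)+O_P(\sigma/m)$.

A nonzero term in the conditional covariance of two $D$s has $e=4$ and $c=1$. There are $O(d^2)$ pairs of $D$s involving two bins, with $v\ge2$, and $O(d^3)$ involving three bins, with $v\ge3$. By (\ref{eq:graph}), $\var_\F\osum D=O_*(d^2m^{-3})=o_*(\sigma^2)$. By (\ref{eq:edge}), (\ref{eq:parts}) and (\ref{eq:ab}),
\[
\EF D=\EF y^2=\frac{n(1+\theta_{jl})}{N_jN_l}+\frac{\kappa_{0,ll}}{N_j}+\frac{\kappa_{0,jj}}{N_l}+o_*(d/n).
\]
By (\ref{eq:null}) and the Cauchy--Schwarz inequality, $\osum n\theta_{jl}/(N_jN_l)=o_P(\sigma^{3/2})$, which is $o_P(\sigma+\sigma^2)$.

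For $j=l$, equations (\ref{eq:edge}) and (\ref{eq:graph}) give $\EF y_{jj}^2=n/N_j^2+o_*(1/m)$. Here the terms with a reversed pair of points are negligible because $k\ne-k$. The $y_{jj}$s are conditionally independent, so $\var_\F\sum_jy_{jj}^2=O_*(d/m^2)=o_*(\sigma^2)$. Altogether,
\begin{equation}\label{eq:sq}
\sum_{j,l}y_{jl}^2=B_n+\sigma Z_k+o_P(\sigma+\sigma^2).
\end{equation}

\emph{Step 3: cubes and fourth powers.} Let $j\ne l$. By (\ref{eq:graph}), every multigraph contributes $o_*(m^{-2})$ to $\EF y^3$ except the triple edge. Likewise, every multigraph contributes $o_*(m^{-2})$ to $\EF y^4$ except the three pairings into two disjoint double edges. So (\ref{eq:totals}), (\ref{eq:edge}) and (\ref{eq:null}) give
\[
\EF y^3=(n\nu_j\nu_l)^{-2}+o_*(m^{-2}),\qquad \EF y^4=3(n\nu_j\nu_l)^{-2}+o_*(m^{-2}).
\]

For $r=3,4$, a nonzero term in the conditional covariance of two $y^r$s has no component that is a single edge, so $c\le r$. Its two products must also share a point. If three bins are involved, the component of that point meets all three, so $v\ge2c+1$. Hence $\var_\F\osum y^r=O_*(d^2m^{-r})=o_*(\sigma^2)$. Since $\sum_{j\ne l}(n\nu_j\nu_l)^{-2}\sim\sigma^2/2$, we obtain
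\begin{equation}\label{eq:cube}
\osum y^3=\tfrac12\sigma^2+o_P(\sigma+\sigma^2),\qquad \osum y^4=\tfrac32\sigma^2+o_P(\sigma+\sigma^2).
\end{equation}

\emph{Step 4: the logarithm.} Let $f(x)$ be $\log^2(1+x)$ times a smooth cutoff with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and compactly supported in $(-1,1)$. For all real $y$ and $\theta$,
\[
f(y)=y^2-y^3+\tfrac{11}{12}y^4+O(|y|^5),\qquad f(y+\theta)=f(y)+2\theta y+O(|\theta|y^2+\theta^2).
\]
By (\ref{eq:null}), (\ref{eq:y}) and Lemma \ref{lem:main},
\[
\osum\theta y=o_P(\sigma),\qquad \osum|\theta|y^2=o_P(\sigma^{3/2}),\qquad \osum|y|^5=O_P(\sigma^2m^{-1/2}).
\]
On the diagonal we have $\sum_j(x_{jj}-y_{jj})^2=o_P(\sigma)$, $\sum_jy_{jj}^2=O_P(\sigma)$ and $\sum_j|y_{jj}|^3=o_P(\sigma)$. Since $f'(y)=O(|y|)$, this gives $\sum_jf(x_{jj})=\sum_jy_{jj}^2+o_P(\sigma)$.

Now combine these bounds with (\ref{eq:sq}) and (\ref{eq:cube}). As $-\frac12+\frac{11}{12}\cdot\frac32=\frac78$,
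\begin{equation}\label{eq:f}
\sum_{j,l}f(x_{jl})=B_n+\sigma Z_k+\tfrac78\sigma^2+o_P(\sigma+\sigma^2).
\end{equation}

The left side of (\ref{eq:f}) never exceeds $\|\hat{\boldsymbol\Gamma}_k\|_F^2$. If $\sigma\to\infty$, comparison with (\ref{eq:bound}) shows that $P(\mathscr E_k)\to1$.

If $\sigma$ is bounded, then $m\ge d/C$. So (\ref{eq:null}) and (\ref{eq:y}) give $\max_{j,l}|x_{jl}|=o_P(1)$, and the left side of (\ref{eq:f}) equals $\|\hat{\boldsymbol\Gamma}_k\|_F^2$ with probability tending to one. Up to an event of vanishing probability, $\mathscr E_k$ is then the event $Z_k+7\sigma/8+o_P(1)>z_\alpha$. Since $\Theta_k=o_P(\sigma)=o_P(d^2)$, part 2 of Lemma \ref{lem:main} yields (\ref{eq:level}) and the asymptotic independence. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:clt}}

1. We have $\sum_{j,l}\kappa_{k,jl}^2\le Cd^2\|\gamma_k\|_2^2$ and $P(j\notin J)\le Cd/n\to0$. Also $\eta\to0$, and $d^2\eta^2=o(\sigma)$ by A3. Part 2 of Lemma \ref{lem:latent} and the triangle inequality give, for any $\gamma_k$,
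\begin{equation}\label{eq:signal}
\Theta_k^{1/2}=(\sigma\Delta_k)^{1/2}+o_P(\sigma^{1/2}+d\|\gamma_k\|_2).
\end{equation}
If $\|\gamma_k\|_2^2=O(d/n)$, then $d\|\gamma_k\|_2=O(\sigma^{1/2})$ and $\Delta_k$ is bounded. Hence $\Theta_k/\sigma=\Delta_k+o_P(1)$ and $\Theta_k=o_P(d^2)$. Lemma \ref{lem:main} now gives the result.

2. Let $R=[0,1]$. For the first condition take $d=\lfloor n^{1/2}\rfloor$, $\delta=(d/n)^{1/4}$ and $G_t(s)=\delta A_{t\bmod2}$, where $A_0$ and $A_1$ are independent standard normals. This process is stationary, with $\gamma_1\equiv0$ and $\ell_n\le1+d$. For all $j,l$,
\[
\theta_{1,jl}=-\tanh^2\{\delta(A_0-A_1)/2\}+O_P(1/n),
\]
with a remainder that does not depend on $j,l$. As $\sigma\sim\sqrt2d^3/n$, we get $\Theta_1/\sigma\to(A_0-A_1)^4/(16\sqrt2)$ in probability. Lemma \ref{lem:main} applies, so $T_1$ converges in distribution to this positive variable plus an independent standard normal.

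For the second condition take $\Lambda_t\equiv1$ and $d=n$. Then $\theta=0$, and $Q\ge-1-2y$ because $W^{(2)}\ge0$. By (\ref{eq:parts}) and the degeneracy of $\bar\psi$, we have $\EF(\osum y)^2=O_*(n^3)$. So $\osum Q\ge-n^2-o_P(n^2)$. The $N_j$s are independent Poisson variables with mean one, so $\hat\sigma_n/n^2$ tends in probability to a positive constant. Thus $P(T_1\ge-C)\to1$ for some $C$, which rules out a standard normal limit. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:minimax}}

Let $K=\lceil n^{1/(2\beta+q)}\rceil$ and $d=K^q$. Then $K^{-\beta}\asymp r_n$ and $d/n\asymp r_n^2$.

\medskip
1. Here $\ell_n\le1+M$, $d\to\infty$ and $d=o(n)$. Theorem \ref{thm:clt} holds along any sequence of models in $\mathscr M_0$, which proves the claim about the level.

For the power we show that binning retains a fixed fraction of the signal, in the manner of Ingster (1987) and Arias-Castro et al.\ (2018). Let $F$ equal $\Gamma_{k,jl}$ on the cell $R_j\times R_l$ if $j\ne l$, and zero on the diagonal cells. Each $\Gamma_{k,jl}$ lies between the infimum and the supremum of $\gamma_k$ on its cell.

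Fix an integer $L$. For $K\ge L$, group the cells into rectangular blocks with between $L$ and $2L$ cells along each axis. On a block $B$, the function $\gamma_k$ is within $C(L/K)^\beta$ of a Taylor polynomial $\pi$ of degree less than $\beta$. Write $\|\cdot\|_B$ for the root mean square on $B$. Equivalence of norms on polynomials gives
\[
\sup_B|\pi|+(L/K)\sup_B|\nabla\pi|\le C\|\pi\|_B,
\]
with $C$ independent of $L$.

Hence $|F-\gamma_k|\le C\|\pi\|_B/L+C(L/K)^\beta$ on the off-diagonal cells. On the diagonal cells, which fill at most a fraction $1/L$ of $B$, we have $|F-\gamma_k|\le C\|\pi\|_B+C(L/K)^\beta$. Therefore
\[
\|F-\gamma_k\|_B\le CL^{-1/2}\|\gamma_k\|_B+C(L/K)^\beta.
\]
Choose $L$ so that $CL^{-1/2}\le1/2$. Combining the blocks gives $\|F\|_2\ge\|\gamma_k\|_2/2-Cr_n$.

Since $|\kappa_{k,jl}|\ge\exp(-M)|\Gamma_{k,jl}|$, along any sequence of models in $\mathscr M_1(\epsilon_n)$ we eventually have $(\sigma\Delta_k)^{1/2}\ge d\|\gamma_k\|_2/C$. Moreover $d^2\|\gamma_k\|_2^2/\sigma\asymp\|\gamma_k\|_2^2/r_n^2\to\infty$. By (\ref{eq:signal}) and (\ref{eq:T}), $T_k\to\infty$ in probability.

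\medskip
2. We use the mixture method of Ingster (1987) with a random autocovariance of rank one; compare Ramdas et al.\ (2016) for Gaussian vectors.

Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)^q$, bounded by one, and odd under reflection through the center of the cube. Let $\varphi_j$ be $\varphi$ transferred to $R_j$ by translating and scaling its argument. For $\omega\in\{-1,1\}^d$ put $\phi_\omega=\sum_j\omega_j\varphi_j$, so that $\|\phi_\omega\|_2=\|\varphi\|_2$. With independent standard normals $A_t$, define
\[
U_t=\frac{A_t+A_{t-k}}{\sqrt2},\qquad G_t=\delta U_t\phi_\omega-\frac{\delta^2\phi_\omega^2}2,\qquad \delta^2=\frac{2\epsilon_n}{\|\varphi\|_2^2}=o(r_n).
\]
Then $\gamma_k(s,s')=\delta^2\phi_\omega(s)\phi_\omega(s')/2$ has $L^2$ norm $\epsilon_n$ and H\"older norm $O(\delta^2K^\beta)=o(1)$. The autocovariances at the other positive lags vanish. So these models belong to $\mathscr M_1(\epsilon_n)$ for large $n$.

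Let $P_1$ be their uniform mixture over $\omega$, and let $P_0\in\mathscr M_0$ be the model with $\Lambda_t\equiv1$. It suffices to show that the total variation distance between $P_0$ and $P_1$ tends to zero.

We first truncate. Let $\tilde U_t=U_t1\{|U_t|\le\log n\}$, $\chi(u)=E\exp(u\tilde U_t)$ and
\[
\tilde\Lambda_t=\exp(\delta\tilde U_t\phi_\omega)/\chi(\delta\phi_\omega).
\]
The function $\chi$ is even. Uniformly for $|u|\le1$, it satisfies $1\le\chi(u)\le1+Cu^2$ and $\chi(u)=\exp(u^2/2)+o(1/n)$. Gaussian tail bounds then give $\sum_tE\int|\tilde\Lambda_t-\Lambda_t|\to0$. Two Poisson processes can be coupled so that they differ with probability at most the $L^1$ distance between their intensities. We may therefore replace $P_1$ by the mixture $\tilde P_1$ built from the $\tilde\Lambda_t$s.

Let primes denote an independent copy of $(\omega,\{U_t\})$. The formula for the Poisson likelihood gives
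\[
E_0\Big(\frac{d\tilde P_1}{dP_0}\Big)^2=E\exp\Big(\sum_{t=1}^nI_t\Big),\qquad I_t=\int_R(\tilde\Lambda_t-1)(\tilde\Lambda_t'-1).
\]
Given $\omega$ and $\omega'$, each $I_t$ has mean zero, and $|I_t|\le C\delta^2\log^2n\le1/2$ for large $n$.

Decompose $\tilde\Lambda_t-1$ under reflection through the center of each bin. Its odd part is $\delta\tilde U_t\phi_\omega+O\{\delta^3(1+|U_t|^3)\}$, and its even part is $O\{\delta^2(1+U_t^2)\}$. Odd and even parts are orthogonal. Also $\int\phi_\omega\phi_{\omega'}=\|\varphi\|_2^2\,S/d$, where $S=\sum_j\omega_j\omega_j'$. Hence
\[
E(I_t^2\mid\omega,\omega')\le C(\delta^4S^2/d^2+\delta^8).
\]

Split the times into two classes according to the parity of $\lfloor t/k\rfloor$. Within each class the $I_t$s are independent given $\omega$ and $\omega'$. Apply the Cauchy--Schwarz inequality to the two classes, and use $\exp(x)\le1+x+x^2$ for $|x|\le1$. This gives
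\[
E_0\Big(\frac{d\tilde P_1}{dP_0}\Big)^2\le\exp(Cn\delta^8)\,E\exp\Big(\frac{Cn\delta^4}{d}\cdot\frac{S^2}d\Big).
\]
Here $n\delta^4/d\to0$, and $n\delta^8=o(nr_n^4)=o(1)$ because $\beta\ge q/2$. A sum $S$ of $d$ independent random signs satisfies $E\exp(uS^2/d)\le(1-2u)^{-1/2}$ for $0\le u<1/2$. The second moment of the likelihood ratio thus tends to one, and the total variation distance tends to zero. \hfill$\square$

\end{document}
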